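# The Minimax Wide Range Regret of Every Set of Modification Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how wide range regret with time selection functions depends on which modification rules are used, and not only on how many. To every set $\mathcal F$ of rules we attach a number $V(\mathcal F)$ defined by a one-step problem. We prove that the minimax regret over $T$ steps with $M$ time selection functions is $\Theta(\sqrt{V(\mathcal F)\,T\log M})$, with absolute constants, once $M$ and $T/\log M$ are large in terms of $\mathcal F$. With full information, $V(\mathcal F)$ is a variance, and it determines how far the $O(\sqrt{T\log|\mathcal S|})$ bound of Khot and Ponnuswami [KP08] is from optimal. With bandit feedback, it is an average $\chi^2$-divergence between a stationary distribution and its images under the rules.

## 1 Introduction

A shop sets one of $N$ prices every morning and incurs a loss that depends on the day's demand. After $T$ days its record is audited. Each auditor cares about certain days, such as holidays or rainy days, and has some corrections in mind, such as "charge one notch more". The shop would like no auditor to find a correction that would have helped much on that auditor's days. The corrections are called *modification rules*, the weights given to the days are *time selection functions*, and the largest improvement found is the *wide range regret*. The notion is due to Lehrer [Leh03], and Blum and Mansour [BM07] gave quantitative bounds for it. For an algorithm that sees the losses of all actions, the general bound is the following.

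**Lemma 1 ([KP08])** *For every set $\mathcal S$ of pairs of time selection functions and modification rules, some online algorithm has wide range regret $O(\sqrt{T\log|\mathcal S|})$ on losses from $[0,1]$.*

This bound only counts the rules. Yet a huge set of permutations causes no regret at all, because the uniform distribution is fixed by all of them, while two constant rules already force regret of order $\sqrt T$. The choice of rules should matter even more under *bandit feedback*, where the shop learns only the loss of the price it charged. So we ask: for a given set of rules, what is the right coefficient in front of $\sqrt{T\log|\mathcal S|}$? We answer this up to an absolute constant, for every set of rules and both kinds of feedback, when there are many time selection functions.

Chernov and Vovk [CV10] refined Lemma 1 using an effective number of rules, and Lee et al. [LNPR22] derived bounds of the same type from a general minimax framework. Rakhlin, Sridharan and Tewari [RST11] bound the regret against general classes of transformations by sequential complexities. As far as we know, lower bounds that match up to an absolute constant were available only for particular families, such as the constant rules (external regret) and the set of all rules (swap regret, see Ito [Ito20]).

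Under bandit feedback the standard analysis loses a factor $\sqrt N$, as in the bounds for expert advice [ACFS02] and for swap regret [Sto05, Ito20]. Chase, Ito and Mehalel [CIM25] recently settled the rate for expert advice. One-step quantities that govern external regret under general feedback appear in [LS20, FRSS22]. Our coefficient is in the same spirit, but here it is the set of rules that varies.

Section 2 gives the model and the main theorem, and Section 3 describes the ideas we borrow. The upper bound is proved in Section 4. The lower bound, which is the main contribution, is proved in Section 5. Section 6 estimates the coefficient and computes it for several families.

## 2 Our Model and Result

The actions are $[N]=\{1,\dots,N\}$. Let $\mathcal F$ be a nonempty set of rules $f:[N]\to[N]$, let $\mathcal I$ be a finite set of time selection functions, and let $\mathcal S\subseteq\mathcal I\times\mathcal F$. Each time step $t=1,\dots,T$ proceeds as follows.

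1. The adversary announces $I(t)\in[0,1]$ for every $I\in\mathcal I$.
2. The algorithm $H$ picks a probability vector $p^t$ on $[N]$.
3. The adversary, knowing $p^t$, picks $l^t\in[0,1]^N$.
4. In the *full information* model, $H$ sees $l^t$. In the *bandit* model, an action $a^t$ is drawn from $p^t$, and $H$ sees only $a^t$ and $l^t_{a^t}$.

Both players may randomize and adapt to the past. Write $f(p)$ for the distribution of $f(a)$ when $a$ is drawn from $p$, and let
$$d_f(p)=p-f(p).$$
This vector is linear in $p$, and its entries $d_{f,a}(p)$ sum to zero. The regrets are
$$R_{H,I,f}=\sum_{t=1}^T I(t)\,d_f(p^t)\cdot l^t,\qquad R_{H,\mathcal S}=\max_{(I,f)\in\mathcal S}R_{H,I,f}.$$
The *minimax regret* $R^*(\mathcal S,T)$ is the infimum over $H$ of the supremum over adversaries of $\mathbb E R_{H,\mathcal S}$.

A distribution $q$ on $\mathcal F$ defines a Markov chain on $[N]$ that applies a random rule at each step. Its stationary distributions form the nonempty polytope
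$$\mathrm{Fix}(q)=\Big\{p:\sum_f q_f\,d_f(p)=0\Big\}.$$
For $p\in\mathrm{Fix}(q)$, the rules leave $p$ unchanged on average. We measure how much they move it individually by
$$V_{\rm full}(q,p)=\max_{y\in\{-1,1\}^N}\sum_f q_f\,(d_f(p)\cdot y)^2,\qquad
V_{\rm band}(q,p)=\sum_f q_f\sum_{a:\,p_a>0}\frac{d_{f,a}(p)^2}{p_a}.$$
The second quantity is the average $\chi^2$-divergence of $f(p)$ from $p$. We drop the subscript in statements that apply to both models. Define
$$V(q)=\min_{p\in\mathrm{Fix}(q)}V(q,p),\qquad V(\mathcal F)=\sup_q V(q).$$
We call $V(\mathcal F)$ the *coefficient* of $\mathcal F$.

**Theorem 2** *In either model, for every $\mathcal F$ there is a number $C_{\mathcal F}$ such that, if $|\mathcal I|=M\ge C_{\mathcal F}$ and $T\ge C_{\mathcal F}\ln M$, then*
$$\tfrac1{200}\sqrt{V(\mathcal F)\,T\ln M}\;\le\;R^*(\mathcal I\times\mathcal F,T)\;\le\;5\sqrt{V(\mathcal F)\,T\ln M}.$$

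The underlying upper bound (Theorem 3) holds for all $\mathcal S$ and $T$. The lower bound uses the threshold $C_{\mathcal F}$, for which we give no explicit estimate in terms of $N$. We do not determine the minimax regret below this threshold.

We record one fact about $\mathrm{Fix}(q)$. Its elements are the mixtures of the stationary distributions of the recurrent classes of the chain. Let $\pi$ be the average of these distributions. Then any $p\in\mathrm{Fix}(q)$ is proportional to $\pi$ on each recurrent class and is zero elsewhere. A rule with $q_f>0$ maps each recurrent class into itself. For such a rule,
$$d_{f,a}(p)=p_a\,\frac{d_{f,a}(\pi)}{\pi_a}\qquad\text{for all }p\in\mathrm{Fix}(q),\ a\in[N],\tag{1}$$
where the fraction is read as $0$ if $\pi_a=0$. In particular, $d_{f,a}(p)=0$ whenever $p_a=0$. Also, $V_{\rm band}(q,\cdot)$ is linear on $\mathrm{Fix}(q)$, so it is minimized by the stationary distribution of a single recurrent class.

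## 3 Previous Results

Stoltz and Lugosi [SL05] keep a weight for each rule and play a fixed point of the weighted average of the rules. Khot and Ponnuswami [KP08], building also on [BM07], keep a weight for each pair $(I,f)$ and multiply it by $I(t)$ before averaging. The weighted regret of every step is then zero. Our algorithm has this form.

With full information, our upper bound is essentially what one gets by combining their reduction with a variance bound of Cesa-Bianchi, Mansour and Stoltz [CMS07] and choosing the best fixed point. For bandit feedback we use importance weighting [ACFS02] together with a logarithmic transformation of the estimates. Such transformations are used to obtain high probability bounds by Audibert and Bubeck [AB10] and Neu [Neu15].

The lower bounds for bandits with expert advice of Ito [Ito24] and Chase, Ito and Mehalel [CIM25] hide one good expert among many that give random advice. A second moment calculation shows that its presence is hard to detect. We use the same device, with random time selection functions in place of random advice.

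Two new difficulties arise for arbitrary rules. First, an algorithm need not play a point of $\mathrm{Fix}(q)$, and other distributions may be moved much less by the rules. Second, rules with small $q_f$ may account for most of $V(q)$, and evidence about them can accumulate quickly, at a rate the algorithm controls. Section 5 deals with both.

## 4 An Algorithm Whose Regret Scales with the Coefficient

**Theorem 3** *Let $\mathcal S\subseteq\mathcal I\times\mathcal F$ with $|\mathcal S|\ge2$. Let $v\ge V(\mathcal F)$ be positive, let $\delta\in(0,1]$, and put $\Lambda=\ln(|\mathcal S|/\delta)$. In either model there is an algorithm $H$ which, given $T$, $v$ and $\delta$, satisfies:*

- *$R_{H,\mathcal S}\le\sqrt{8vT\Lambda}+2\Lambda$, both in expectation and with probability at least $1-\delta$.*
- *In the bandit model, $H$ uses a number of arithmetic operations polynomial in $T$, $N$ and $|\mathcal S|$.*

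**Idea:** We estimate the regret of each rule directly. A rule cannot take more probability away from an action than the action has, so the estimates never exceed $1$, although they can be very negative. The total weight then grows only through the second moment of the estimates, which $V(\mathcal F)$ bounds.

**Proof:** Let $\lambda=\sqrt{2\Lambda/(vT)}$ and $\eta=\lambda/(1+\lambda)$. Each pair $s\in\mathcal S$ starts with weight $w^0_s=1$. Write $W^t=\sum_s w^t_s$.

At time $t$, let $A=\sum_{(I,f)\in\mathcal S}I(t)w^{t-1}_{I,f}$. If $A=0$, no regret changes, so $H$ plays arbitrarily and keeps its weights. Otherwise it sets
$$q_f=\frac1A\sum_{I:\,(I,f)\in\mathcal S}I(t)\,w^{t-1}_{I,f}$$
and plays a $p^t\in\mathrm{Fix}(q)$ that minimizes $V(q,p^t)$. In the bandit model this only requires comparing the recurrent classes, which gives the claimed running time. After the feedback, $H$ computes
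$$\rho_f=d_f(p^t)\cdot l^t\quad\text{(full information)},\qquad
\rho_f=\frac{d_{f,a^t}(p^t)\,l^t_{a^t}}{p^t_{a^t}}\quad\text{(bandit)}.$$
For $s=(I,f)$, it sets $\hat r^t_s=I(t)\rho_f$ and
$$w^t_s=\frac{w^{t-1}_s}{1-\eta\,\hat r^t_s}.$$
Since $d_{f,a}(p)\le p_a$, we have $\hat r^t_s\le1$, and the weights stay positive.

Let $\mathbb E_t$ denote expectation given everything up to and including the choice of $l^t$. Let $r^t_s=I(t)\,d_f(p^t)\cdot l^t$. Then
$$\mathbb E_t\hat r^t_s=r^t_s,\qquad \sum_s w^{t-1}_s\hat r^t_s=0,\qquad \sum_s w^{t-1}_s\,\mathbb E_t(\hat r^t_s)^2\le vW^{t-1}.\tag{2}$$
The first relation follows from (1), because $I(t)>0$ implies $q_f>0$. The second holds because $p^t\in\mathrm{Fix}(q)$. For the third, $I(t)^2\le I(t)$ bounds the left side by $A\sum_fq_f\mathbb E_t\rho_f^2$. In both models this is at most $A\,V(q,p^t)\le vW^{t-1}$.

For $x\le\eta$ we have
$$\frac1{1-x}=1+x+\frac{x^2}{1-x}\le1+x+\frac{x^2}{1-\eta}.$$
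Together with (2) and $\eta/(1-\eta)=\lambda$, this gives $\mathbb E_tW^t\le(1+\eta\lambda v)W^{t-1}$. Hence $\mathbb EW^T\le|\mathcal S|e^{\eta\lambda vT}$.

Next, let $Y_s=e^{\eta R_{H,s}}/w^T_s$. Step $t$ contributes the factor $e^{\eta r^t_s}(1-\eta\hat r^t_s)$ to $Y_s$. This factor has conditional mean $e^{\eta r^t_s}(1-\eta r^t_s)\le1$, so $\mathbb EY_s\le1$. Since $e^{\eta R_{H,\mathcal S}}\le W^T\sum_sY_s$, the Cauchy–Schwarz inequality yields
$$\mathbb E\,e^{\eta R_{H,\mathcal S}/2}\le|\mathcal S|\,e^{\eta\lambda vT/2}.$$
By Jensen's and Markov's inequalities, the regret is at most
$$\lambda vT+2\Lambda/\eta=\sqrt{8vT\Lambda}+2\Lambda$$
in expectation and with probability at least $1-\delta$. ∎

## 5 A Matching Lower Bound for Every Set of Rules

**Theorem 4** *In either model, suppose $V(\mathcal F)>0$. There is a number $C_{\mathcal F}$ with the following property. Let $M\ge C_{\mathcal F}$ and $T\ge C_{\mathcal F}\ln M$, and suppose every rule of $\mathcal F$ occurs in at least $M$ pairs of $\mathcal S$. Then there is an adversary, using only $I(t)\in\{0,1\}$, against which every algorithm has*
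$$\mathbb ER_{H,\mathcal S}\ge\tfrac1{200}\sqrt{V(\mathcal F)\,T\ln M}.$$

**Idea:** The losses are noise plus two small biases. One bias is secret. It favors a rule $f$ at the times selected by one of many random time selection functions. The other bias is public. It is the Lagrange multiplier of the constraint $p\in\mathrm{Fix}(q)$, and it removes any advantage of playing outside $\mathrm{Fix}(q)$.

Each rule also has a clock that measures the evidence available about its secret bias. Before there is enough evidence, the rule's time selection functions are replaced by fresh ones. Some rules need many such epochs, but the $q$-average number of epochs is less than two.

We begin by constructing the biases.

**Lemma 5** *For every $q$ there are a distribution $\nu$ on $\{-1,1\}^N$, vectors $u_f$ for the rules with $q_f>0$, and a vector $h$, with the following properties. The distribution $\nu$ is invariant under $y\mapsto-y$, and it is uniform in the bandit model. Put*
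$$X_f(a,y)=\begin{cases}u_f\cdot y&\text{(full information)},\\ u_{f,a}\,y_a&\text{(bandit)},\end{cases}\qquad
J_{f,a}=\mathbb E_\nu X_f(a,y)^2,\qquad z_f=\mathbb E_\nu[(u_f\cdot y)\,y].$$
*Then every probability vector $p$, stationary or not, satisfies*
$$2\sum_fq_f\,d_f(p)\cdot(z_f+h)\;\ge\;V(q)+\sum_fq_f\,p\cdot J_f.\tag{3}$$

**Proof:** We first choose $\nu$ and the $u_f$ so that the linear function
$$c(p)=\sum_fq_f\big(2\,d_f(p)\cdot z_f-p\cdot J_f\big)$$
is at least $V(q)$ on $\mathrm{Fix}(q)$.

(Case 1: bandit feedback.) Let $u_{f,a}=d_{f,a}(\pi)/\pi_a$, as in (1). Since $\nu$ is uniform, $z_f=u_f$ and $J_{f,a}=u_{f,a}^2$. For $p\in\mathrm{Fix}(q)$, equation (1) gives
$$d_f(p)\cdot z_f=p\cdot J_f=\sum_{a:\,p_a>0}d_{f,a}(p)^2/p_a.$$
So $c(p)=V_{\rm band}(q,p)\ge V(q)$.

(Case 2: full information.) For a distribution $\nu$, define the symmetric bilinear form
$$B_\nu(p,p')=\mathbb E_\nu\sum_fq_f\,(d_f(p)\cdot y)(d_f(p')\cdot y).$$
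The function $B_\nu(p,p)$ is convex in $p\in\mathrm{Fix}(q)$ and linear in $\nu$. By the minimax theorem it has a saddle point $(p^*,\nu)$, with value $V(q)$. Symmetrizing $\nu$ does not change $B_\nu$, so we may take $\nu$ symmetric. Let $u_f=d_f(p^*)$. Then
$$c(p)=2B_\nu(p,p^*)-B_\nu(p^*,p^*).$$
Since $p^*$ minimizes $B_\nu(p,p)$ on the convex set $\mathrm{Fix}(q)$, we have $B_\nu(p-p^*,p^*)\ge0$ on that set. So $c(p)\ge V(q)$ there.

In both cases, the minimum of $c(p)$ over probability vectors, subject to $\sum_fq_fd_f(p)=0$, is at least $V(q)$. By linear programming duality there is a vector $h$ such that
$$c(p)+2h\cdot\sum_fq_fd_f(p)\ge V(q)$$
for all probability vectors $p$. This is (3). ∎

**Proof of Theorem 4:** Fix $q$ with $V:=V(q)\ge V(\mathcal F)/2$ and apply Lemma 5. From now on $f$ ranges over the support of $q$. Let $K\ge1$ be an upper bound on all of $\|u_f\|_1$, $\|h\|_\infty$, $\|J_f\|_\infty$ and $2\|z_f+h\|_\infty$. Set
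$$n=\Big\lceil\frac1{\min_fq_f}\Big\rceil,\qquad m=\Big\lfloor\frac{M-1}{n|\mathcal F|}\Big\rfloor,\qquad U=VT,$$
$$\theta=\sqrt{\frac{\ln m}{2U}},\qquad
\varepsilon=\frac{\sqrt2}{m^{1/4}}\Big(1+\sqrt{\frac{K\ln m}{2V}}\Big).$$
The numbers $V,K,n$ depend only on $\mathcal F$. So for $C_{\mathcal F}$ large enough,
$$m\ge\sqrt M\ge2,\qquad\theta K\le\tfrac12,\qquad\varepsilon\le\frac V{4nK}.\tag{4}$$

*Epochs.* The clock of $f$ is
$$\tau_f(t)=\sum_{t'<t}p^{t'}\cdot J_f.$$
Call a time $t\le T$ *live* if $\sum_fq_f\tau_f(t)<U$. The live times form an initial segment $1,\dots,t^*$. *Epoch $(f,i)$* is the set of live times with $(i-1)U\le\tau_f(t)<iU$. Whether $t$ belongs to it is known before step $t$ begins. At a live time $\tau_f(t)<U/q_f$, so the epochs $(f,1),\dots,(f,n)$ partition the live times.

Let $n_f$ be the number of nonempty epochs of $f$, and let $g^t_f=d_f(p^t)\cdot(z_f+h)$. Note that $|g^t_f|\le K$. On every play of the game,
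$$\sum_fq_fn_f\le\sum_fq_f\Big(1+\frac{\tau_f(t^*)}U\Big)<2\tag{5}$$
and
$$\sum_{t\le t^*}\sum_fq_f\,g^t_f\ge\frac{VT}2.\tag{6}$$
To see (6), sum (3) over the live times. If $t^*=T$, the terms $V(q)$ on the right add up to $VT$. If $t^*<T$, the other terms on the right add up to $\sum_fq_f\tau_f(t^*+1)\ge VT$.

*Time selection functions.* Reserve one function that occurs in $\mathcal S$ and make it identically zero. This ensures $R_{H,\mathcal S}\ge0$. Since $1+nm|\mathcal F|\le M$, we can greedily choose further distinct functions $I_{f,i,j}$, for $i\in[n]$ and $j\in[m]$, with $(I_{f,i,j},f)\in\mathcal S$. All remaining functions are zero. At time $t$ the adversary draws independent uniform signs $\xi^t_1,\dots,\xi^t_m$ and announces
$$I_{f,i,j}(t)=\begin{cases}(1+\xi^t_j)/2&\text{if $t$ is in epoch $(f,i)$},\\0&\text{otherwise.}\end{cases}$$

*Losses.* The adversary draws $y^t\in\{-1,1\}^N$ and sets
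$$l^t_a=\tfrac12+\tfrac14\,(y^t_a+\theta h_a).$$
By (4) these losses lie in $[0,1]$. The adversary $A_0$ always draws $y^t$ afresh from $\nu$. The adversary $A_{f,i,j}$ does the same, except that during epoch $(f,i)$ it uses the distribution
$$\nu(y)\,\big(1+\theta\,\xi^t_j\,u_f\cdot y\big).$$
By (4) and the symmetry of $\nu$, this is a probability distribution, and its mean is $\theta\xi^t_jz_f$. Write $\mathbb E_0$ and $\mathbb E_{f,i,j}$ for expectations against these adversaries.

**Claim 6** *For every algorithm $H$ and all $f$ and $i$,*
$$\frac1m\sum_{j=1}^m\mathbb E_{f,i,j}\,R_{H,I_{f,i,j},f}\;\ge\;\frac\theta8\Big(\mathbb E_0\sum_{t\in\text{epoch }(f,i)}g^t_f\;-\;KT\varepsilon\Big).$$

**Proof:** Let $\mathcal G_t$ consist of the private coins of $H$, together with the signs $\xi$ and the feedback of steps $1,\dots,t$. Let $e_t$ indicate that $t$ is in epoch $(f,i)$. Then $e_t$ is determined by $\mathcal G_{t-1}$, and $p^t$ is determined by $(\mathcal G_{t-1},\xi^t)$.

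Let $X_t=X_f(a^t,y^t)$, where the first argument plays no role under full information. The likelihood ratio of $A_{f,i,j}$ to $A_0$ on $\mathcal G_t$ is
$$L^t_j=\prod_{t'\le t}\big(1+\theta\,e_{t'}\,\xi^{t'}_j\,X_{t'}\big).$$
In the bandit model this uses the uniformity of $\nu$, which makes the unseen coordinates of $y^t$ average out.

Under $A_0$ and given $(\mathcal G_{t-1},\xi^t)$, the variable $X_t$ has mean $0$ and second moment $p^t\cdot J_f\le K$. Hence
$$(L^t_j)^2\exp\Big(-\theta^2\sum_{t'\le t}e_{t'}\,p^{t'}\cdot J_f\Big)$$
is a supermartingale. By the definition of an epoch, the sum in the exponent is at most $U+K$. So
$$\mathbb E_0(L^t_j)^2\le e^{\theta^2(U+K)}\le2\sqrt m.$$

Put $\bar L^t=\frac1m\sum_jL^t_j$ and $Z_t=\frac1m\sum_jL^{t-1}_j\xi^t_j$. The signs $\xi^t_j$ are independent of each other and of $\mathcal G_{t-1}$, so $\mathbb E_0Z_t^2\le2/\sqrt m$. The martingale $\bar L^t$ starts at $1$ and has increments $\theta e_tZ_tX_t$. Thus
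$$\mathbb E_0(\bar L^t-1)^2\le\theta^2KT\cdot\frac2{\sqrt m}=\frac{K\ln m}{2V}\cdot\frac2{\sqrt m}.$$
These two estimates give
$$\mathbb E_0\big|\bar L^{t-1}+Z_t-1\big|\le\varepsilon.\tag{7}$$

Under $A_{f,i,j}$ and given $(\mathcal G_{t-1},\xi^t)$, the expected regret of the pair $(I_{f,i,j},f)$ at step $t$ is
$$e_t\,\frac{1+\xi^t_j}2\cdot\frac\theta4\,d_f(p^t)\cdot(\xi^t_jz_f+h)=\frac\theta8\,e_t\,(1+\xi^t_j)\,g^t_f.$$
The equality holds because both sides vanish unless $\xi^t_j=1$. We change measure to $A_0$, which introduces the factor $L^{t-1}_j$, and average over $j$. The left side of the claim then equals
$$\frac\theta8\sum_t\mathbb E_0\big[e_t\,g^t_f\,(\bar L^{t-1}+Z_t)\big].$$
The claim follows from (7) and $|g^t_f|\le K$. ∎

We now combine these adversaries into one. The combined adversary secretly draws $\omega$ uniformly from $[0,2)$ and starts by behaving as $A_0$. Whenever a nonempty epoch $(f,i)$ is about to begin, it is allotted the next unused subinterval of $[0,2)$ of length $q_f$. Ties between epochs are broken in a fixed order, and by (5) there is always room. If this subinterval contains $\omega$, the adversary *attacks*: it draws $j$ uniformly from $[m]$ and behaves as $A_{f,i,j}$ for the rest of the game.

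Until an attack, the play can be coupled with a play against $A_0$ that is independent of $\omega$. Given such a play up to the start of epoch $(f,i)$, the attack $(f,i,j)$ has probability exactly $q_f/(2m)$. Moreover, $A_{f,i,j}$ agrees with $A_0$ before this epoch, and $R_{H,I_{f,i,j},f}=0$ if the epoch is empty.

We bound $R_{H,\mathcal S}$ below by the regret of the attacked pair, or by $0$ if there is no attack. Using Claim 6, then (6) and (4), we get
$$\begin{aligned}
\mathbb ER_{H,\mathcal S}&\ge\sum_{f,i,j}\frac{q_f}{2m}\,\mathbb E_{f,i,j}R_{H,I_{f,i,j},f}\\
&\ge\frac\theta{16}\Big(\mathbb E_0\sum_{t\le t^*}\sum_fq_f\,g^t_f-nKT\varepsilon\Big)\\
&\ge\frac{\theta VT}{64}.
\end{aligned}$$
Finally, $\theta VT=\sqrt{VT\ln m/2}\ge\sqrt{V(\mathcal F)\,T\ln M/8}$, and $64\sqrt8<200$. ∎

With full information, $J_{f,a}$ does not depend on $a$. The clocks are then deterministic, so this adversary is oblivious.

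**Proof of Theorem 2:** Suppose $V(\mathcal F)>0$. The lower bound is Theorem 4. For the upper bound, enlarge $C_{\mathcal F}$ to at least $\max\{|\mathcal F|,16/V(\mathcal F)\}$. Apply Theorem 3 with $v=V(\mathcal F)$ and $\delta=1$, so that $\Lambda\le2\ln M$. The resulting bound is at most
$$4\sqrt{vT\ln M}+4\ln M\le5\sqrt{vT\ln M}.$$

If $V(\mathcal F)=0$, Proposition 7 below gives a distribution fixed by every rule. Playing it gives regret $0$. The adversary can force regret $0$ by setting every $I(t)$ to zero. ∎

## 6 Values of the Coefficient

**Proposition 7** *Suppose each rule of $\mathcal F$ moves at most $k$ actions, and each action has at most $D$ distinct images under $\mathcal F$. Then:*

1. *$V_{\rm full}(\mathcal F)\le\min\{1,V_{\rm band}(\mathcal F)\}$.*
2. *$V_{\rm band}(\mathcal F)\le\min\{k,D-1\}$.*
3. *If some distribution is fixed by every rule, both coefficients are $0$. Otherwise both are at least $4/N^5$.*

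**Proof:** For the first two parts, fix $q$ and $p\in\mathrm{Fix}(q)$.

(Part 1.) The numbers $f(p)\cdot y$ lie in $[-1,1]$ and have mean $p\cdot y$ under $q$. The sum $\sum_fq_f(d_f(p)\cdot y)^2$ is their variance, so it is at most $1$. By (1) and Cauchy–Schwarz, it is also at most $V_{\rm band}(q,p)$.

(Part 2.) Since $\sum_fq_ff(p)_b=p_b$,
$$V_{\rm band}(q,p)+1=\sum_{b:\,p_b>0}\sum_f\frac{q_f\,f(p)_b^2}{p_b}\le\sum_b\max_ff(p)_b\le\sum_ap_a\,|\{f(a):f\in\mathcal F\}|\le D.$$

For the bound $k$, fix $b$ and write $d_{f,b}(p)=\alpha_f-\beta_f$. Here $\alpha_f=p_b\mathbf 1[f(b)\ne b]$ is the mass that leaves $b$, and $\beta_f\le1-p_b$ is the mass that arrives from other actions. Let $\mu_b$ be the $q$-probability that $f$ moves $b$. By stationarity, both $\alpha_f$ and $\beta_f$ have mean $p_b\mu_b$. Also,
$$d_{f,b}(p)^2\le\alpha_f^2+\beta_f^2\le p_b\alpha_f+(1-p_b)\beta_f.$$
So $b$ contributes at most $\mu_b$ to $V_{\rm band}(q,p)$, and $\sum_b\mu_b\le k$.

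(Part 3.) The first statement is immediate. For the second, note that the vectors fixed by all rules form a subspace of $\mathbb R^N$. By counting dimensions, some $\mathcal F_0\subseteq\mathcal F$ with $|\mathcal F_0|\le N$ defines the same subspace. Let $q$ be uniform on $\mathcal F_0$, and let $p$ be any distribution.

Sort the entries as $p_{(1)}\ge\dots\ge p_{(N)}$ and put $p_{(N+1)}=0$. Since $\sum_jj\,(p_{(j)}-p_{(j+1)})=1$, some gap $p_{(j)}-p_{(j+1)}$ is at least $1/N^2$. Let $A$ consist of the $j$ heaviest actions. Some $f\in\mathcal F_0$ does not permute $A$, since otherwise every rule would fix the uniform distribution on $A$.

For this $f$, the set $f(A)$ differs from $A$ and is no larger. Its mass under $p$ is therefore at most $p(A)-1/N^2$, while its mass under $f(p)$ is at least $p(A)$. Thus $\|d_f(p)\|_1\ge2/N^2$. Taking $y$ to be the sign vector of $d_f(p)$ gives $V_{\rm full}(q)\ge4/N^5$. Part 1 gives the same bound for $V_{\rm band}$. ∎

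**Proposition 8** *For $N\ge2$, the coefficients take the following values.*

| Set of rules | $V_{\rm full}$ | $V_{\rm band}$ |
|---|---|---|
| All constant rules, or all rules | $1$ | $N-1$ |
| All rules that move at most $k$ actions, $1\le k<N$ | $1$ | $k$ |
| All rules that fix each action or move it to a neighbor, in a connected graph of maximum degree $\Delta$ | $1$ | $\Delta$ |
| The rotation $a\mapsto a+1 \pmod N$, and the rule that replaces $1$ by $2$ | $\frac1{N(N-1)}$ | $\frac1{N-1}$ |

**Proof:** In the first three rows, the upper bounds come from Proposition 7. For the lower bounds, let $\mathcal F_A$ denote the rules of $\mathcal F$ that map a set $A$ into itself. Call $A$ *attracting* if every action can be led into $A$ by a sequence of rules from $\mathcal F_A$. If $A$ is attracting and $q$ has support $\mathcal F_A$, then every $p\in\mathrm{Fix}(q)$ is supported on $A$.

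Each of these families has an attracting pair $A=\{a,b\}$, a rule sending both actions to $a$, and a rule sending both to $b$. Give each of the two rules weight $(1-x)/2$, and spread a further weight $x$ over $\mathcal F_A$. As $x\to0$, the fixed point tends to the uniform distribution on $A$. Taking $y_a=1$ and $y_b=-1$ shows $V_{\rm full}\ge1$.

Now let $r$ be $N-1$, $k$ or $\Delta$, according to the row. Each family has an attracting set $A=\{a,b_1,\dots,b_r\}$, a rule $g$ sending all of $A$ to $a$, and rules $f_i\in\mathcal F_A$ with $f_i(a)=b_i$. In the third row, $A$ consists of a vertex of maximum degree and its neighbors. Give $g$ weight $1-x-x^2$, give each $f_i$ weight $x/r$, and spread a further weight $x^2$ over $\mathcal F_A$. Every fixed point satisfies
$$1-p_a\le x+x^2,\qquad 0<p_{b_i}\le\frac xr+x(1-p_a)+x^2=\frac xr+O(x^2).$$
The term of $V_{\rm band}(q,p)$ for rule $f_i$ and action $b_i$ is therefore at least $(x/r)(p_a-p_{b_i})^2/p_{b_i}\ge1-o(1)$. Summing over $i$ gives $V_{\rm band}\ge r$.

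In the last row, let the rotation have weight $x$. If $x=0$, both values are $0$. If $x>0$, the unique fixed point has $p_1=xc$ and $p_a=c$ for $a\ne1$, where $c=1/(N-1+x)$. With $\mathbf e_a$ denoting the unit vectors, $d_f(p)$ equals $(1-x)c\,(\mathbf e_2-\mathbf e_1)$ for the rotation and $xc\,(\mathbf e_1-\mathbf e_2)$ for the other rule. Hence
$$V_{\rm full}(q)=\frac{4x(1-x)}{(N-1+x)^2},\qquad V_{\rm band}(q)=\frac{1-x^2}{N-1+x}.$$
The first is largest at $x=(N-1)/(2N-1)$, and the second approaches its supremum as $x\to0$. This gives the stated values. ∎

The third row is a form of the local swap regret of Bowling and Zinkevich [BZ12]. In the range of Theorem 2, bandit feedback costs a factor $\Theta(\sqrt\Delta)$ there, however many actions there are. So if the auditors of Section 1 only propose moving prices by one notch, the shop loses just a constant factor by seeing only the loss of the price it charged. In the last row, the minimax regret with full information is $\Theta(\sqrt{T\log M}/N)$. Thus Lemma 1 can be loose by a factor $N$ even when no distribution is fixed by all the rules.
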